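# How many noisy labels is a clean label worth? A near-optimal Neyman-Pearson umbrella algorithm for arbitrary learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of most classification methods refer to correctly labeled training data. Under the Neyman-Pearson (NP) paradigm, label noise can be offset when the threshold is chosen, but this does not recover the power lost during training. We determine, up to logarithms, the worst-case cost of recovering it. Let an arbitrary method attain type I and II errors $(\alpha,\beta)$ from $n$ clean observations. We turn it into an algorithm that uses only $N$ corrupted observations, controls the true type I error at level $\alpha$ with the prescribed probability, and has type II error at most
$$\beta+\tilde O\Big(\frac{n}{\kappa^2N}+\frac1{\kappa\sqrt N}+\frac d\kappa\Big).$$
Here $1-\kappa$ is the sum of the two flip rates, and $d$ is the slack in an expert's lower bound on one of them. No model for the features or the true labels is assumed, and each of the three terms is necessary. For the expected misclassification probability with known flip rates, only the first term remains. Consequently, in every binary classification model, label noise multiplies the sample size needed for accuracy of order $\epsilon$ by at most $\tilde O(1/(\kappa^2\epsilon))$, and this factor is attained. The standard general reduction gives $1/(\kappa^2\epsilon^2)$. The proof rests on a new comparison between revealing a true label and revealing a corrupted one.

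## 1 Introduction

Training labels are often wrong, while our knowledge of a classification method usually concerns its behavior on correct labels. Suppose that a method would work well on some population if it were given $n$ clean observations. How many corrupted observations are needed to do as well?

Earlier work answers this question for particular methods and models. *On the side of methods*, Natarajan et al. (2013) corrected surrogate losses for known flip rates, and Cannings et al. (2020) analyzed nearest neighbors, support vector machines and linear discriminant analysis. Long and Servedio (2010) showed that random label noise can reduce convex potential boosters to chance accuracy. *On the side of models*, Angluin and Laird (1988) treated finite hypothesis classes, and Reeve and Kabán (2019) obtained nonparametric minimax rates. For an arbitrary method and arbitrary, possibly stochastic, labels, the best published tool we know is the reduction of Hopkins et al. (2024). It runs the method on every labeling of a sample and validates the outputs. In our setting it needs order $n/\epsilon^2$ corrupted observations to come within $\epsilon$ of the clean performance.

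In applications such as diagnosis, one type of error is much more serious than the other. The NP paradigm (Scott and Nowak, 2005; Rigollet and Tong, 2011) minimizes the type II error subject to a bound $\alpha$ on the type I error. The umbrella algorithm of Tong et al. (2018) enforces this bound for any scoring method. Yao et al. (2023) adjusted its threshold for label noise, given under-estimates of the corruption levels. Their score is still trained on corrupted labels, and their theory does not compare its power with that of the same method trained on clean ones. Zhang et al. (2026) obtained NP oracle inequalities under unknown noise by assuming an exponential tilting model.

In this paper, we give an umbrella algorithm that also covers the training stage. At every distribution, it nearly matches the power that the base method would have had with clean labels. The cost of replacing $n$ clean observations by $N$ corrupted ones is of order $n/N$, up to logarithms, in place of $\sqrt{n/N}$.

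The result has three main features. First, the base method is a black box. It need not minimize a loss, be stable, or use a class of bounded complexity. Second, the type I error exceeds $\alpha$ with probability at most the prescribed $\delta$. There are no remainder terms, and no ordering or density conditions on a score. Finally, lower bounds show that the rate is optimal up to logarithms. These results concern sample size. The algorithms take exponential time, a point we return to in the Discussion.

Section 2 gives the model and an example. Section 3 presents the algorithms, and Section 4 states their guarantees and the lower bounds. A Discussion follows, and all proofs are in the Appendix.

## 2 Notation and Corruption Model

Let $X$ be a feature in a measurable space $\mathcal X$, let $Y\in\{0,1\}$ be its true label, and let $\tilde Y\in\{0,1\}$ be its corrupted label. Write $p_j=\mathbb P(Y=j)>0$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. A *clean* observation is a copy of $(X,Y)$, and a *corrupted* observation is a copy of $(X,\tilde Y)$. We have $N$ independent corrupted observations. To avoid rounding, $N$ is a multiple of 32. The letter $C$ denotes absolute constants.

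**Assumption 1.** There are constants $r_0,r_1\ge0$ with $\kappa:=1-r_0-r_1>0$ such that
$$\mathbb P(\tilde Y=1\mid X,Y=0)=r_0,\qquad \mathbb P(\tilde Y=0\mid X,Y=1)=r_1 .$$
A number $r_1^\#\in[0,r_1]$ is known. We put $d=r_1-r_1^\#$.

This is the class-conditional noise model, written in terms of flip rates. The bound $r_1^\#$ plays the role of the under-estimates of Yao et al. (2023), and $r_1^\#=0$ is always allowed.

A classifier is a measurable function $\phi:\mathcal X\to[0,1]$, which gives the probability of predicting 1. Its true type I and II errors are
$$R_0(\phi)=\mathbb E[\phi(X)\mid Y=0],\qquad R_1(\phi)=\mathbb E[1-\phi(X)\mid Y=1].$$
A *learner* is a jointly measurable, possibly randomized, map from samples to classifiers. For a learner that uses $n\ge1$ clean observations, the basic ratio is
$$\rho=\frac{n}{\kappa^2N}.$$

The next example shows how a clean label can be worth many corrupted ones, even at a fixed noise level.

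**Example 1.** Fix an integer $M\ge1$, numbers $\gamma\in(0,1/4]$ and $\omega\in(0,1)$, and hidden bits $b\in\{0,1\}^M$. For $k\le M$ and $s\in\{0,1\}$, the feature space contains a point $(\mathrm{main},k,s)$ of mass $\omega/(2M)$ and a point $(\mathrm{side},k,s)$ of mass $(1-\omega)/(2M)$. Let
$$\eta(\mathrm{main},k,s)=\begin{cases}\frac12+\gamma,&s=b_k,\\ \frac12-\gamma,&s\ne b_k,\end{cases}\qquad \eta(\mathrm{side},k,s)=\gamma\,\mathbf 1\{s=b_k\}.$$
A single true label 1 at a side point reveals a bit, so order $M/\gamma$ clean observations reveal most bits. After corruption, these rare labels are hidden among flipped ones. We will show that order $M/(\kappa^2\gamma^2)$ corrupted observations are then needed.

**Remark 1.** Known feature-dependent flip rates reduce to Assumption 1. Suppose that $\kappa(x)=1-r_0(x)-r_1(x)\ge\kappa_0>0$. The variable $Y^*=(\tilde Y-r_0(X))/\kappa(X)$ satisfies $\mathbb E[Y^*\mid X,Y]=Y$ and $|Y^*-\frac12|\le1/\kappa_0$. Draw a new label with mean $\frac12+\frac{\kappa_0}2(Y^*-\frac12)$. It obeys Assumption 1 with known rates and $\kappa=\kappa_0/2$.

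## 3 Methodology

We first state the goal and the standard approach to it. We then give Algorithm 1, which emulates a learner when the flip rates are known. Algorithm 2 uses it to produce an NP classifier when they are not.

### 3.1 The clean-label benchmark

Let $\mathcal A$ be a learner that uses $n$ clean observations. We say that $\mathcal A$ *attains* $(\alpha,\beta)$ at a distribution if its output has $R_0\le\alpha$ and $R_1\le\beta$ with probability at least $1/2$. Given $\mathcal A$, $\alpha$ and $\delta$, we want $R_0\le\alpha$ and $R_1$ nearly at most $\beta$, with probability $1-\delta$. The value of $\beta$ is unknown.

For $\lambda\in[0,1]$, define the weighted risk and the *reward*
$$\mathcal R_\lambda(\phi)=\lambda p_0R_0(\phi)+(1-\lambda)p_1R_1(\phi),\qquad V(\phi)=\mathbb E[\phi(X)(\tilde Y-c)],$$
where $c=r_0+\kappa\lambda$. The misclassification probability is $2\mathcal R_{1/2}$. Since $\mathbb E[\tilde Y\mid X,Y]=r_0+\kappa Y$,
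$$V(\phi)=\kappa\{(1-\lambda)p_1-\mathcal R_\lambda(\phi)\}.\tag{1}$$
Classifiers can therefore be compared using corrupted data. Following Hopkins et al. (2024), one could run $\mathcal A$ on all $2^n$ labelings of $n$ features and keep the output with the largest empirical reward. Hoeffding's inequality bounds the resulting loss in $\mathcal R_\lambda$ by order $\sqrt\rho$. Our aim is order $\rho$.

### 3.2 Algorithm 1: emulating a learner with known flip rates

Let $\mathcal B$ be a learner that uses $n$ clean observations and, if it wishes, $N/32$ corrupted ones. For $y,z\in\{0,1\}^m$, let $W(z\mid y)$ be the probability that independent flips at rates $r_0,r_1$ turn $y$ into $z$. A *leave-one-out rule* is an array $g$ of numbers $g_i(z_{-i})\in[0,1]$, where $i\le m$ and $z_{-i}$ is $z$ without coordinate $i$. Its average reward is
$$G_g(z)=\frac1m\sum_{i=1}^m g_i(z_{-i})(z_i-c).$$

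**Algorithm 1.** *Input:* $\mathcal B$, $r_0$, $r_1$, $\lambda$, and the first $N/2$ corrupted observations. If $\rho>1/4000$, return the constant 0. Otherwise set $\theta=1000n/\kappa$ and $I=\{N/4+1,\dots,N/2\}$, and do the following for each $m\in I$.

1. For $\mathbf x\in\mathcal X^m$ and $y,z\in\{0,1\}^m$, define
$$F_{\mathbf x}(y,z)=\mathbb E\big[\phi_{A,B}(x_i)(z_i-c)\big].$$
Here $A$, $B$ and $i$ are the first $n$ entries, the next $N/32$ entries and the last entry of a uniform random permutation of $1,\dots,m$. The classifier $\phi_{A,B}$ is the output of $\mathcal B$ given $(x_j,y_j)_{j\in A}$ as clean data and $(x_j,z_j)_{j\in B}$ as corrupted data. The expectation includes the internal randomness of $\mathcal B$.

2. Let $g^{\mathbf x}$ be the leave-one-out rule of least Euclidean norm among the minimizers of the convex function
$$\Phi_{\mathbf x}(g)=\max_y\ \frac1\theta\log\sum_zW(z\mid y)\exp\big\{\theta[F_{\mathbf x}(y,z)-G_g(z)]\big\}.$$

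3. Set $\hat\phi_m(x)=g_m^{(X_1,\dots,X_{m-1},x)}(\tilde Y_1,\dots,\tilde Y_{m-1})$.

*Output:* $\hat\phi=|I|^{-1}\sum_{m\in I}\hat\phi_m$.

Step 2 seeks one rule that keeps up with $\mathcal B$ whatever the true labels are. No true label is used.

### 3.3 Algorithm 2: the NP umbrella algorithm with unknown flip rates

**Algorithm 2.** *Input:* $\mathcal A$, $\alpha,\delta\in(0,1)$, $r_1^\#$, and $N$ corrupted observations. Set $\nu=\delta/N^3$ and $J=\lceil\log_2(2/\nu)\rceil$.

1. Let $\lambda$ range over $\{0,1/N,\dots,1\}$. Let $r_0',r_1'$ range over the nonnegative multiples of $N^{-2}$ with $\kappa'=1-r_0'-r_1'>0$. For each choice, define a learner $\mathcal B$ with clean sample size $n'=\max\{Jn,\lceil\kappa'\sqrt N\rceil\}$. It runs $\mathcal A$ independently on $J$ disjoint blocks of $n$ clean observations. It returns the output with the largest empirical reward on its corrupted observations, using $c=r_0'+\kappa'\lambda$. Apply Algorithm 1 to $(\mathcal B,r_0',r_1',\lambda)$.

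2. Let $\mathcal H$ consist of all these outputs and the constants 0 and 1. Put $\zeta=2\sqrt{\log(8|\mathcal H|/\delta)/N}$.

3. On the last $N/2$ observations, compute the empirical versions $\hat f,\hat h$ of
$$f(\phi)=\mathbb E[\phi(X)-\alpha],\qquad h(\phi)=\mathbb E\big[(\phi(X)-\alpha)(1-r_1^\#-\tilde Y)\big].$$

4. Maximize $\hat f$ over the convex hull of $\mathcal H$, subject to $\hat h\le-\zeta$.

*Output:* a maximizer, if this linear program is feasible with value at least $\zeta$; otherwise the constant $\alpha$.

## 4 Theory

We begin with the inequality behind Algorithm 1. We then state the guarantees of both algorithms, followed by the lower bounds.

### 4.1 Rationale behind Algorithm 1

In this subsection $(Y,Z)$ is a pair of vectors in $\{0,1\}^m$ with an arbitrary joint law $Q$. We measure its departure from the noise model by
$$D(Q)=\mathbb E_Q\log\frac{Q(Z\mid Y)}{W(Z\mid Y)}.$$
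Independently of $(Y,Z)$, choose disjoint sets $A,B$ of sizes $k,t$ and an index $i\notin A\cup B$, uniformly at random. These indices are always conditioned on. The best reward for predicting coordinate $i$ from $k$ true and $t$ corrupted labels is
$$V_Q(k,t)=\mathbb E\big(\mathbb E[Z_i\mid Y_A,Z_B]-c\big)_+ .$$

**Proposition 1.** *Let $n\ge\log m$, $u=1000n/(\kappa^2m)\le1$ and $c\in[r_0,1-r_1]$. For every $Q$,*
$$V_Q(n,\lfloor m/8\rfloor)\le V_Q(0,m-1)+\kappa u\log\frac eu+\frac{D(Q)}{\kappa um}.$$

The proof replaces true labels by corrupted ones, one at a time. The obstacle is the situation of Example 1. When $Y_j$ is nearly certain, an unexpected true value can move the prediction at $i$ much further than any corrupted value can.

We handle this with the symmetry of covariance. If $Y_j$ has a strong effect on the prediction of $Z_i$, then $Z_i$ has a strong effect on the *log-odds* of $Y_j$. A potential that behaves like the absolute log-odds, truncated at probability $u$, can increase by only $O(\log(e/u))$ in total. We charge the advantage of true labels to this potential.

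Allowing $D(Q)>0$ is what gives high-probability bounds. By duality, it yields the following exponential moment bound.

**Lemma 1.** *If $n\ge\log N$ and $\rho\le1/4000$, then $\Phi_{\mathbf x}(g^{\mathbf x})\le4000\,\kappa\rho\log(1/\rho)$ for all $m\in I$ and $\mathbf x\in\mathcal X^m$.*

Several ingredients have precedents. Bounding conditional covariances by the increments of a potential is the idea of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) and its Gaussian counterpart (Eldan, 2020). Comparisons of channels by mutual information go back to Körner and Marton (1977), and Hązła et al. (2021) transferred decoding guarantees for linear codes from erasures to flips. Learning through a finite leave-one-out problem is due to Haussler et al. (1994). Averaging over $m$ with forward and reverse martingales follows Aden-Ali et al. (2023).

### 4.2 Theoretical properties of Algorithm 1

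Let $\phi_{\mathcal B}$ be the output of $\mathcal B$ on independent clean and corrupted samples from the population.

**Theorem 1.** *Let Assumption 1 hold, with $n\ge\log N$ and $\rho\le1/4000$. Run Algorithm 1 with the true flip rates, any learner $\mathcal B$ and any $\lambda\in[0,1]$. Then, for every distribution of $(X,Y)$:*

*(a)* $\ \mathbb E\,\mathcal R_\lambda(\hat\phi)\le\mathbb E\,\mathcal R_\lambda(\phi_{\mathcal B})+4000\rho\log(1/\rho)$.

*(b) If $\mathbb P(\mathcal R_\lambda(\phi_{\mathcal B})>R^\circ)\le\nu$ for some $R^\circ$ and $\nu\in(0,1/N]$, then with probability at least $1-N\nu$,*
$$\mathcal R_\lambda(\hat\phi)\le R^\circ+4000\rho\log\frac1\rho+\frac{\log(1/\nu)}n+\frac8\kappa\sqrt{\frac{\log(1/\nu)}N}.$$

The condition $n\ge\log N$ can be met by giving $\mathcal B$ observations that it ignores. Since $\mathcal B$ may also use corrupted data, part (a) limits the value of a small trusted sample. Up to a constant factor in the corrupted sample size, adding $n$ verified labels improves the expected risk by at most $O(\rho\log(1/\rho))$.

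### 4.3 Theoretical properties of Algorithm 2

**Theorem 2.** *Under Assumption 1, for every learner $\mathcal A$, the output of Algorithm 2 satisfies $\mathbb P(R_0(\hat\phi)>\alpha)\le\delta$. If $\mathcal A$ attains $(\alpha,\beta)$, then with probability at least $1-\delta$,*
$$R_0(\hat\phi)\le\alpha\quad\text{and}\quad R_1(\hat\phi)\le\beta+\frac{C}{\alpha p_0p_1}\left(\frac{L^2n}{\kappa^2N}+\frac{L}{\kappa\sqrt N}+\frac d\kappa\right),$$
*where $L=\log(N/\delta)$.*

The three terms are the costs of training, of certifying the type I error, and of the expert's uncertainty. Once $\kappa^2N\ge n^2$, training costs no more than certification, up to a logarithm. Any finite-sample NP oracle inequality for clean labels can be inserted as the value of $\beta$.

### 4.4 Lower bounds

Call a procedure *valid* if $\mathbb P(R_0(\hat\phi)>\alpha)\le\delta$ whenever Assumption 1 holds with the given $r_1^\#$.

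**Theorem 3.** *For each $r\in(0,1/2)$ there is $c_r>0$ with the following property. Fix $\alpha\le1/10$, $\delta\le1/8$, flip rates $r_0,r_1\ge r$ with $\kappa>0$, a bound $r_1^\#$, and sample sizes $n,N$. There are a finite feature space and a learner $\mathcal A$ such that, for every valid procedure, there are a number $\beta$ and a distribution with these flip rates and $p_0,p_1\ge\alpha/2$, at which $\mathcal A$ attains $(\alpha,\beta)$ but*
$$\mathbb P\left(R_1(\hat\phi)\ge\beta+c_r\alpha\min\Big\{1,\ \frac n{\kappa^2N}+\frac1{\kappa\sqrt N}+\frac d\kappa\Big\}\right)\ge\frac18 .$$

The procedure may be tailored to $\mathcal A$, and the first two terms persist if it knows the flip rates. Thus, for flip rates bounded away from zero, Theorem 2 has the optimal dependence on $n,N,\kappa$ and $d$, up to logarithms. We do not claim optimal dependence on $\alpha,p_0,p_1$.

For a family $\mathcal P$ of laws of $(X,Y)$, let $n_{\mathcal P}(\epsilon)$ be the least clean sample size at which some learner has expected misclassification probability within $\epsilon$ of the Bayes risk throughout $\mathcal P$. Define $N_{\mathcal P}(\epsilon)$ in the same way for corrupted samples with known flip rates.

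**Corollary 1.** *For every family $\mathcal P$ and every $\epsilon\le1/64$,*
$$N_{\mathcal P}(2\epsilon)\le C\,\frac{n_{\mathcal P}(\epsilon)+\log(1/(\kappa\epsilon))}{\kappa^2\epsilon}\,\log\frac1\epsilon .$$
*If $r_0,r_1\ge r>0$ and $n\ge2/\epsilon$, some family has $n_{\mathcal P}(\epsilon)\le n$ and $N_{\mathcal P}(2\epsilon)\ge rn/(C\kappa^2\epsilon)$.*

## 5 Discussion

Up to logarithms, a clean label is worth at most $1/(\kappa^2\epsilon)$ corrupted ones at accuracy $\epsilon$, and sometimes it is worth that many. The same rate governs the training stage under the NP paradigm.

Three questions remain. First, we do not know whether the logarithm in Theorem 1(a) is needed. Second, it would be useful to find efficient versions for particular base methods. A polynomial-time version for all methods is unlikely. Applied to Gaussian elimination, it would learn parities with noise in polynomial time, a long-standing open problem (see Blum et al., 2003). Third, our comparison inequality is for binary labels, and the best dependence on the number of classes is open.

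## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *FOCS*.

Angluin, D., and Laird, P. (1988). Learning from noisy examples. *Machine Learning*, 2.

Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50.

Cannings, T. I., Fan, Y., and Samworth, R. J. (2020). Classification with imperfect training labels. *Biometrika*, 107.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176.

Haussler, D., Littlestone, N., and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115.

Hązła, J., Samorodnitsky, A., and Sberlo, O. (2021). On codes decoding a constant fraction of errors on the BSC. *STOC*.

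Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. (2024). Realizable learning is all you need. *TheoretiCS*, 3.

Körner, J., and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*.

Long, P. M., and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, 78.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19.

Natarajan, N., Dhillon, I. S., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.

Raghavendra, P., and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Reeve, H. W. J., and Kabán, A. (2019). Classification with unknown class-conditional label noise on non-compact feature spaces. *COLT*.

Rigollet, P., and Tong, X. (2011). Neyman-Pearson classification, convexity and stochastic constraints. *Journal of Machine Learning Research*, 12.

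Scott, C., and Nowak, R. (2005). A Neyman-Pearson approach to statistical learning. *IEEE Transactions on Information Theory*, 51.

Tong, X., Feng, Y., and Li, J. J. (2018). Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 4.

Yao, S., Rava, B., Tong, X., and James, G. (2023). Asymmetric error control under imperfect supervision: a label-noise-adjusted Neyman-Pearson umbrella algorithm. *Journal of the American Statistical Association*, 118. arXiv:2112.00314.

Zhang, Q., Tian, Q., and Li, P. (2026). Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.

# Appendices

## A Extra Lemmas

Fix $u\in(0,1]$ and put $w=\kappa u$. We use two convex potentials. The first is
$$\psi(a)=|a|-w\log(1+|a|/w),\qquad \psi'(a)=\frac a{|a|+w},\qquad\psi''(a)=\frac w{(|a|+w)^2}.$$
It is even and 1-Lipschitz, and $0\le\psi(a)\le|a|$. The second is the continuous function $\chi$ on $[0,1]$ with $\chi(\frac12)=\chi'(\frac12)=0$ and
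$$\chi''(q)=\frac1{q(1-q)\{q(1-q)+u\}}.$$
It is symmetric about $1/2$, and
$$0\le\chi\le\chi(0)=\int_0^{1/2}q\chi''(q)\,dq\le\int_0^{1/2}\frac{4\,dq}{q+2u}\le4\log\frac eu.\tag{2}$$

**Lemma 2.** *Let $\Omega$ be a bounded random variable with mean $\mu$, and let $\Upsilon$ be Bernoulli with variance $v>0$. Put $\sigma=\operatorname{Cov}(\Omega,\Upsilon)$ and $\Xi=\mathbb E[\Omega\mid\Upsilon]-\mu$. Then*
$$\mathbb E|\Xi|=2|\sigma|,\qquad\mathbb E\Xi^2=\sigma^2/v\ge4\sigma^2.$$
*For every convex $\varphi$,*
$$\mathbb E\varphi(\mu+\Xi)\ge\tfrac12\{\varphi(\mu+\sigma)+\varphi(\mu-\sigma)\}.$$
*If $\Omega\in[0,1]$, then $|\sigma|\le v$.*

*Proof.* With $p=\mathbb E\Upsilon$, the variable $\Xi$ equals $\sigma/p$ with probability $p$ and $-\sigma/(1-p)$ otherwise. This gives both moments. If $\sigma\neq0$, both values lie outside $(-|\sigma|,|\sigma|)$. There $\varphi(\mu+\cdot)$ lies above the line through its values at $\pm\sigma$, and $\mathbb E\Xi=0$ gives the inequality. Finally, $\sigma/v=\mathbb E[\Omega\mid\Upsilon=1]-\mathbb E[\Omega\mid\Upsilon=0]$. ∎

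If $\Upsilon$ is constant, then $\sigma=0$ and the two lower bounds hold trivially.

Now take the setting of Section 4.1. Let $\xi_i=Z_i-r_0-\kappa Y_i$, and let a bar denote conditional expectation given $(Y_A,Z_B)$. For $|A|=k$ and $|B|=t$, define
$$\Psi(k,t)=\mathbb E\psi(\bar Z_i-c),\qquad U(k,t)=\frac{12}\kappa\,\mathbb E\chi(\bar Y_i)+\frac1{2\kappa w^2}\,\mathbb E\bar\xi_i^{\,2}.$$
By Jensen's inequality, $\Psi$, $U$ and $V_Q$ are nondecreasing in $t$. Let $\Delta$ denote the forward difference in $t$.

**Lemma 3.** *If $k+t+2\le m$, then*
$$\Psi(k+1,t)-\Psi(k,t)\le\frac{50}{\kappa w}\Delta\Psi(k,t)+\Delta U(k,t).$$

*Proof.* Fix $A,B$, the values of $(Y_A,Z_B)$, and distinct indices $i,j\notin A\cup B$. Work under the conditional law, and consider four expected increases:

- $\mathsf C$, that of $\psi(\bar Z_i-c)$ when $Y_j$ is revealed;
- $\mathsf N$, that of $\psi(\bar Z_i-c)$ when $Z_j$ is revealed;
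- $\mathsf L$, that of $\chi(\bar Y_j)$ when $Z_i$ is revealed;
- $\mathsf E$, that of $\bar\xi_j^{\,2}$ when $Z_i$ is revealed.

All four are nonnegative. We prove
$$\mathsf C\le\frac{50}{\kappa w}\mathsf N+\frac{12}\kappa\mathsf L+\frac{\mathsf E}{2\kappa w^2}.\tag{3}$$
The lemma follows by averaging, because a uniform pair $(i,j)$ has the same law as $(j,i)$.

Put $a=\bar Z_i-c$, $s=|a|+w$ and $v=\bar Y_j(1-\bar Y_j)$. If $v=0$ then $\mathsf C=0$, so assume $v>0$. Define
$$S=\operatorname{Cov}(Z_i,Y_j),\qquad\Gamma=\operatorname{Cov}(Z_i,Z_j),\qquad H=\operatorname{Cov}(Z_i,\xi_j)=\Gamma-\kappa S.$$

*Upper bounds on $\mathsf C$.* For every $a'$,
$$\psi'(a')-\psi'(a)=\frac{a'-a}s+\psi'(a')\frac{|a|-|a'|}s .$$
This is at most $2|a'-a|/s$ in absolute value. Integrating gives $\psi(a')\le\psi(a)+\psi'(a)(a'-a)+(a'-a)^2/s$. By Lemma 2 and the Lipschitz property,
$$\mathsf C\le\min\{2|S|,\ S^2/(vs)\}.\tag{4}$$

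*Lower bounds on the other increases.* By Lemma 2, $|S|\le v$. Hence $q(1-q)\le2v$ on the interval $|q-\bar Y_j|\le|S|$, and there $\chi''\ge1/\{4v(v+u)\}$. Lemma 2 now gives
$$\mathsf L\ge\frac{S^2}{8v(v+u)},\qquad\mathsf E\ge4H^2.\tag{5}$$
It also gives $\mathsf N\ge\frac12\{\psi(a+\Gamma)+\psi(a-\Gamma)\}-\psi(a)$.

If $|\Gamma|\le4s$, then $\psi''\ge w/(25s^2)$ between $a-\Gamma$ and $a+\Gamma$. If $|\Gamma|>4s$, evenness and convexity give $\mathsf N\ge\psi(\Gamma)-\psi(a)\ge|\Gamma|/2-s$, since $\log(1+x)\le x/2$ for $x\ge4$. Thus
$$\mathsf N\ge\frac{w\Gamma^2}{50s^2}\ \text{ if }|\Gamma|\le4s,\qquad\mathsf N\ge\frac{|\Gamma|}4\ \text{ if }|\Gamma|>4s.\tag{6}$$

*Comparison.* If $|\Gamma|>\max\{4s,|H|\}$, then $\kappa|S|\le2|\Gamma|$. By (4) and (6), $\mathsf C\le16\mathsf N/\kappa$, which implies (3).

Otherwise $|\Gamma|\le4s$ or $|\Gamma|\le|H|$. In either case, $\kappa^2S^2\le2\Gamma^2+2H^2$ together with $s\ge w$, (5) and (6) gives
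$$\frac{\kappa^2S^2}{s^2}\le\frac{100\,\mathsf N}w+\frac{\mathsf E}{w^2}.\tag{7}$$
By (4), the arithmetic-geometric mean inequality and $u/s\le1/\kappa$,
$$\mathsf C\le\frac{S^2}{s(v+u)}+\frac{uS^2}{sv(v+u)}\le\frac{\kappa S^2}{2s^2}+\frac{S^2}{2\kappa(v+u)^2}+\frac{S^2}{\kappa v(v+u)}.$$
By (5), the last two terms sum to at most $12\mathsf L/\kappa$. Bounding the first by (7) proves (3). ∎

**Lemma 4.** *If $|B|\le m/2$, then $\mathbb E\bar\xi_i^{\,2}\le D(Q)/m$.*

*Proof.* Let $a_t=\mathbb E(\mathbb E[\xi_i\mid Y,Z_B])^2$ for $|B|=t$. By Jensen's inequality, $a_t$ is nondecreasing and $\mathbb E\bar\xi_i^{\,2}\le a_t$. Expand $D(Q)$ by the chain rule along a uniform random ordering of the coordinates. The term with $t$ predecessors is an expected divergence between two Bernoulli laws whose means differ by $\mathbb E[\xi_i\mid Y,Z_B]$. By Pinsker's inequality it is at least $2a_t$. Hence $D(Q)\ge2(m-t)a_t$. ∎

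## B Proofs

### Proof of Proposition 1

We may assume $D:=D(Q)<\infty$. Put
$$\ell=\log(e/u),\qquad K=\lceil50/(\kappa w)\rceil,\qquad T=\lfloor m/8\rfloor.$$
Since $m\ge1000$ and $K\le51/(\kappa w)$, we have $2Kn\le0.102m\le T$. By (2) and Lemma 4, for $k\le n$ and $t\le4T$,
$$0\le U(k,t)\le U^*:=\frac{48\ell}\kappa+\frac D{2\kappa w^2m}.$$

Lemma 3 involves $K$ times a single increment of $\Psi$. We smooth in $t$ to bound this by $2K$ consecutive increments. Extend $\Psi$ and $U$ to $t<0$ by their values at $t=0$. Since $0\le\Psi\le1$, Lemma 3 gives, for $k<n$ and $t<4T$,
$$\Psi(k+1,t)\le\Psi(k,t)+K\Delta\Psi(k,t)+\Delta U(k,t)+\mathbf 1\{t<0\}.\tag{8}$$
Let $\tau$ be a nonnegative integer variable with $\mathbb P(\tau\ge j)=(1-\frac1{2K})^j$. Set
$$\Psi^\circ(k,t)=\mathbb E\Psi(k,t-\tau),\qquad U^\circ(k,t)=\mathbb EU(k,t-\tau).$$
Because $\Delta\Psi\ge0$, we have $\Delta\Psi^\circ(k,t+1)\ge(1-\frac1{2K})\Delta\Psi^\circ(k,t)$. Summing a geometric series yields
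$$\Psi^\circ(k,t+2K)-\Psi^\circ(k,t)\ge2K(1-e^{-1})\Delta\Psi^\circ(k,t)\ge K\Delta\Psi^\circ(k,t).$$
Averaging (8) over $\tau$ therefore gives, for $0\le t\le4T-2K$,
$$\Psi^\circ(k+1,t)\le\Psi^\circ(k,t+2K)+\Delta U^\circ(k,t)+e^{-t/(2K)}.$$

Apply this $n$ times, starting from any $t\in\{2T,\dots,3T-1\}$. The exponential terms sum to at most $\sum_{j\ge0}e^{-2n-j}\le e^{-n}$. Hence
$$\Psi^\circ(n,t)\le\Psi(0,m-1)+\sum_{j=0}^{n-1}\Delta U^\circ(n-1-j,\,t+2Kj)+e^{-n}.$$
The left side is at least $\Psi(n,T)-\mathbb P(\tau>T)\ge\Psi(n,T)-e^{-n}$. Now average over the $T$ starting values. For each $j$, the differences of $U^\circ$ telescope, so
$$\Psi(n,T)\le\Psi(0,m-1)+\frac nTU^*+2e^{-n}.$$
We have $n/T\le1/(2K)\le\kappa w/100$ and $e^{-n}\le1/m\le w/1000$. Thus
$$\Psi(n,T)\le\Psi(0,m-1)+\frac{w\ell}2+\frac D{200wm}.\tag{9}$$

It remains to replace $\psi$ by the absolute value. For $a=\bar Z_i-c$, the condition on $c$ gives $|a|\le\kappa+|\bar\xi_i|$. Therefore
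$$|a|-\psi(a)=w\log(1+|a|/w)\le w\ell+|\bar\xi_i|.$$
At $(k,t)=(n,T)$, Lemma 4 gives $\mathbb E|\bar\xi_i|\le\sqrt{D/m}\le w/2+D/(2wm)$. Combining this with (9) and $\psi(a)\le|a|$, we find that $\mathbb E|a|$ at $(n,T)$ exceeds $\mathbb E|a|$ at $(0,m-1)$ by at most $2w\ell+D/(wm)$. Finally, $a_+=(|a|+a)/2$, and $\mathbb Ea$ does not depend on $(k,t)$. ∎

### Proof of Lemma 1

The Gibbs variational formula gives
$$\Phi_{\mathbf x}(g)=\max_Q\big\{\mathbb E_Q[F_{\mathbf x}(Y,Z)-G_g(Z)]-D(Q)/\theta\big\},$$
where $Q$ ranges over laws supported on $\{(y,z):W(z\mid y)>0\}$. On this compact convex set, $D$ is continuous. It is also convex, by joint convexity of relative entropy. The expression is affine in $g$, so the minimax theorem allows us to exchange $\min_g$ and $\max_Q$.

For fixed $Q$, we have $\max_g\mathbb E_QG_g=V_Q(0,m-1)$. Since $\mathbf x$ is fixed, the prediction inside $F_{\mathbf x}$ depends on $(Y,Z)$ only through $(Y_A,Z_B)$. Hence
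$$\mathbb E_QF_{\mathbf x}\le V_Q(n,N/32)\le V_Q(n,\lfloor m/8\rfloor).$$
With $u=1000n/(\kappa^2m)\le4000\rho\le1$, we have $\kappa um=\theta$. Proposition 1 bounds the minimax value by $\kappa u\log(e/u)$. This is increasing in $u\le1$, so it is at most $4000\kappa\rho\log(1/\rho)$. ∎

### Proof of Theorem 1

The rule $g^{\mathbf x}$ is uniquely defined, so permuting the coordinates of $\mathbf x$ permutes it accordingly. It is also measurable in $\mathbf x$. Indeed, it is the limit as $j\to\infty$ of the unique minimizers of $\Phi_{\mathbf x}(g)+\|g\|^2/j$, and these are continuous in the array $F_{\mathbf x}$.

Let $F_m$ and $G_m$ be the values of $F_{\mathbf x}$ and $G_{g^{\mathbf x}}$ at the first $m$ features, true labels and corrupted labels. Put $H_m=\hat\phi_m(X_m)(\tilde Y_m-c)\in[-c,1-c]$. Let $\bar F,\bar G,\bar H$ be the averages over $m\in I$, and let $\epsilon_*=4000\rho\log(1/\rho)$.

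Given the features and true labels, the corrupted labels have law $W$. Lemma 1 and convexity of the exponential give
$$\mathbb E\exp\{\theta(\bar F-\bar G)\}\le e^{\theta\kappa\epsilon_*}.\tag{10}$$

Let $\mathcal F_m$ be generated by the first $m$ corrupted observations. Let $\mathcal G_m$ consist of the events in $\mathcal F_{N/2}$ that are invariant under permutations of the first $m$ observations. The $\sigma$-fields $\mathcal G_m$ decrease in $m$. Independence and the permutation property give
$$\mathbb E[H_m\mid\mathcal F_{m-1}]=V(\hat\phi_m),\qquad\mathbb E[H_m\mid\mathcal G_m]=G_m.\tag{11}$$
Moreover, $H_m$ is measurable with respect to both $\mathcal F_m$ and $\mathcal G_{m-1}$.

*(a)* By (11), $\mathbb EV(\hat\phi)=\mathbb E\bar G$. By (10) and Jensen's inequality, this is at least $\mathbb E\bar F-\kappa\epsilon_*=\mathbb EV(\phi_{\mathcal B})-\kappa\epsilon_*$. Now apply (1).

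*(b)* Put $v^\circ=\kappa\{(1-\lambda)p_1-R^\circ\}$ and $\zeta_1=2\sqrt{\log(1/\nu)/N}$. By (1), $V(\phi_{\mathcal B})\ge v^\circ$ with probability at least $1-\nu$. In particular, $v^\circ\le1-c$.

Fix $m$ and the index lists $A,B$. The mean reward of $\phi_{A,B}$ on the remaining indices uses at least $N/8$ independent observations. By Hoeffding's inequality, it falls below $v^\circ-\zeta_1$ with probability at most $2\nu$. The shortfall is at most 1. Since $\bar F$ is an average of these means,
$$\mathbb E(v^\circ-\zeta_1-\bar F)_+\le2\nu.$$
Markov's inequality gives $\bar F\ge v^\circ-2\zeta_1$, except with probability $2\nu/\zeta_1\le\sqrt N\nu$.

Each of the following inequalities fails with probability at most $\nu$:
$$\bar G\ge\bar F-\kappa\epsilon_*-\frac{\log(1/\nu)}\theta,\qquad\bar H\ge\bar G-\zeta_1,\qquad V(\hat\phi)\ge\bar H-\zeta_1.$$
The first follows from (10). The other two follow from the Azuma-Hoeffding inequality, applied to the reverse and forward martingale differences in (11). Each has $N/4$ terms of conditional range at most 1.

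The total failure probability is at most $(\sqrt N+3)\nu\le N\nu$. Combining the four bounds with (1) and $\theta\kappa=1000n$ proves (b). ∎

### Proof of Theorem 2

Define $e_0(\phi)=p_0\{R_0(\phi)-\alpha\}$ and $e_1(\phi)=p_1\{1-\alpha-R_1(\phi)\}$. Since $\mathbb E[1-r_1-\tilde Y\mid X,Y]=\kappa(1-Y)$,
$$f=e_0+e_1,\qquad h=\kappa e_0+df.\tag{12}$$

*Type I error.* Condition on $\mathcal H$. By Hoeffding's inequality, with probability at least $1-4|\mathcal H|e^{-N\zeta^2/4}=1-\delta/2$,
$$|\hat f-f|\le\zeta\quad\text{and}\quad|\hat h-h|\le\zeta\tag{13}$$
throughout $\mathcal H$. These functionals are affine, so (13) extends to the convex hull. On this event, a returned maximizer has $f\ge0$ and $h\le0$. Then (12) gives $e_0\le0$. The constant $\alpha$ has $e_0=0$. This proves the first claim.

*A good mixture exists.* Let $\epsilon=L^2\rho+L/(\kappa\sqrt N)$. We may assume that $\epsilon$ is below a small absolute constant, since otherwise the bound is trivial. In particular, $\kappa\ge N^{-1/2}$.

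Round $r_0,r_1$ up to grid values $r_0',r_1'$. Then $\kappa'\ge\kappa/2\ge1/N$. The law of one triplet $(X,Y,\tilde Y)$ has density at most $1+N^{-2}/\kappa'\le1+1/N$ with respect to its law under the rounded rates. Thus the probability of any event under the true rates is at most $e$ times its probability under the rounded rates.

Work under the rounded rates, and fix $\lambda$ in the grid. Put $b_\lambda=\lambda p_0\alpha+(1-\lambda)p_1\beta$. Except with probability $2^{-J}\le\nu/2$, one of the $J$ runs of $\mathcal A$ has $\mathcal R_\lambda\le b_\lambda$. Applying Hoeffding's inequality to the $J$ empirical rewards and using (1), we obtain
$$\mathbb P\Big(\mathcal R_\lambda(\phi_{\mathcal B})>b_\lambda+\frac C\kappa\sqrt{L/N}\Big)\le\nu.$$

The ratio $\rho'=n'/(\kappa'^2N)$ lies in $[1/N,\,C\epsilon/L]$. We also have $n'\ge\log N$ and $\log(1/\nu)/n'\le C\epsilon$. Theorem 1(b) shows that the corresponding member of $\mathcal H$ has $\mathcal R_\lambda\le b_\lambda+C\epsilon$, except with probability $N\nu$.

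Take a union bound over $\lambda$ and return to the true rates. The failure probability is at most $e(N+1)N\nu\le\delta/2$. Since $\mathcal R_\lambda(\phi)-b_\lambda$ is 1-Lipschitz in $\lambda$, outside this event
$$\max_{\lambda\in[0,1]}\ \min_{\phi\in\mathcal H}\big[\lambda p_0\{R_0(\phi)-\alpha\}+(1-\lambda)p_1\{R_1(\phi)-\beta\}\big]\le\epsilon_1:=C\epsilon.$$
By the minimax theorem, some $\phi^\circ$ in the convex hull of $\mathcal H$ satisfies
$$e_0(\phi^\circ)\le\epsilon_1,\qquad e_1(\phi^\circ)\ge p_1(1-\alpha-\beta)-\epsilon_1.$$
If $e_0(\phi^\circ)<0$, mix it with the constant 1 until $e_0=0$. This does not decrease $e_1$. We may therefore assume that $f(\phi^\circ)\ge e_1(\phi^\circ)$.

*Type II error.* Let $t=(\kappa\epsilon_1+d+2\zeta)/(\alpha\kappa p_0)$. Since $|\mathcal H|\le N^6$, we have $\zeta/\kappa\le C\epsilon$. If $t>1$, the claimed bound is trivial. Otherwise put $\phi=(1-t)\phi^\circ$. By (12),
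$$h(\phi)=(1-t)h(\phi^\circ)+th(0)\le\kappa\epsilon_1+d-t\alpha\kappa p_0=-2\zeta.$$
So $\phi$ is feasible on the event (13).

If the algorithm returns a maximizer, then $f(\hat\phi)\ge f(\phi)-2\zeta$. If it returns the constant $\alpha$, then $f(\phi)<2\zeta$ and $f(\hat\phi)=0$, so the same inequality holds. Using $e_0(\hat\phi)\le0$, we conclude that
$$e_1(\hat\phi)\ge f(\hat\phi)\ge f(\phi^\circ)-t-2\zeta\ge p_1(1-\alpha-\beta)-\epsilon_1-t-2\zeta.$$
Equivalently, $R_1(\hat\phi)\le\beta+(\epsilon_1+t+2\zeta)/p_1$, which gives the stated bound. ∎

### Proof of Theorem 3

It suffices to treat the three terms separately and use the construction for the largest.

For the first two terms we use Example 1. There $p_1=\omega/2+(1-\omega)\gamma/2\le1/2$, whatever $b$ is. Given $\gamma$ and a number $q\in[0,1]$, choose $\omega$ and define $\beta$ by
$$\alpha p_0=\frac\omega2\Big(\frac12-\gamma q\Big),\qquad(1-\beta)p_1=\frac\omega2\Big(\frac12+\gamma q\Big).\tag{14}$$
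Since $\alpha\le1/10$, the intermediate value theorem gives a solution $\omega\in(0,4/5]$. It satisfies $\omega\ge4\alpha p_0\ge2\alpha$, so $p_1\ge\alpha$.

Changing one bit of $b$ changes $\mathbb P(\tilde Y=1\mid X)\in[r,1-r]$ by at most $2\kappa\gamma$, on a set of mass $1/M$. The Kullback-Leibler divergence between the two sample laws is therefore at most $8N\kappa^2\gamma^2/(rM)$. By Pinsker's inequality, their total variation distance is at most $1/8$ whenever
$$256N\kappa^2\gamma^2\le rM.\tag{15}$$

*The first term.* Take $q=3/4$ and $\gamma=(r/15360)\min\{1,\rho\}$. If $n\gamma<30$, then $\gamma^2\le1/(\kappa^2N)$, and the second term covers this case. Otherwise let $M=\lfloor n\gamma/30\rfloor\ge n\gamma/60$, so that (15) holds.

The learner $\mathcal A$ assigns 0 to all side points. If it sees label 1 at $(\mathrm{side},k,s)$, it assigns 1 to $(\mathrm{main},k,s)$ and 0 to $(\mathrm{main},k,1-s)$. For any $k$ with no such observation, it assigns $1/2$ to both main points. Its behavior on conflicting observations, which cannot occur here, is arbitrary.

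Each bit is missed with probability at most $e^{-n\gamma/(10M)}\le e^{-3}<1/8$. By Markov's inequality, at least three quarters of the bits are found with probability at least $1/2$. By (14), $\mathcal A$ attains $(\alpha,\beta)$ for every $b$.

For any classifier, let
$$\Lambda_b(\phi)=\frac1M\sum_{k=1}^M\{\phi(\mathrm{main},k,b_k)-\phi(\mathrm{main},k,1-b_k)\}\in[-1,1].$$
Side points have $\eta<1/2$, so
$$p_1\{1-R_1(\phi)\}-p_0R_0(\phi)=\mathbb E[\phi(X)(2\eta(X)-1)]\le\omega\gamma\Lambda_b(\phi).\tag{16}$$

Average over a uniform $b$. In the $k$th summand, pair the vectors that differ only in bit $k$. The total variation bound shows that the average of $\mathbb E_b\Lambda_b(\hat\phi)$ is at most $1/8$. Choose $b$ with $\mathbb E_b\Lambda_b(\hat\phi)\le1/8$. Markov's inequality for $1+\Lambda_b$ gives $\mathbb P(\Lambda_b(\hat\phi)\ge1/2)\le3/4$.

With probability at least $1/4-\delta\ge1/8$, we thus have both $\Lambda_b(\hat\phi)<1/2$ and $R_0(\hat\phi)\le\alpha$. By (14) and (16), $p_1\{R_1(\hat\phi)-\beta\}\ge\omega\gamma/4$. Hence $R_1(\hat\phi)\ge\beta+\alpha\gamma$.

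*The second term.* Take $M=1$, $q=1$ and $\gamma=\min\{1/4,\sqrt r/(16\kappa\sqrt N)\}$, so that (15) holds. Let $\mathcal A$ always return the indicator of $(\mathrm{main},1,1)$. It attains $(\alpha,\beta)$ when $b=1$.

Under $b=1$, with probability at least $1-2\delta-1/8\ge5/8$, a valid procedure outputs a classifier whose type I error is at most $\alpha$ for *both* values of $b$. The average of $1-\eta$ over the two values is at least $1/2$ everywhere. Averaging the two constraints therefore gives $\mathbb E_X\hat\phi(X)\le2\alpha p_0=\omega(\frac12-\gamma)$. It follows that
$$p_1\{1-R_1(\hat\phi)\}\le\Big(\frac12+\gamma\Big)\omega\Big(\frac12-\gamma\Big)\le\frac\omega4.$$
By (14), $R_1(\hat\phi)\ge\beta+2\alpha\gamma$.

*The third term.* Take two feature values. The first has mass $2\alpha/(1+\alpha)$ and $\eta=1/2$, and the second has $\eta=0$. Then $p_1=\alpha p_0\ge\alpha/2$. The indicator of the first point attains $(\alpha,0)$.

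The same law of $(X,\tilde Y)$ arises from flip rates $(r_0,r_1^\#)$ and regression function $\kappa\eta/(\kappa+d)$. In that model, (12) shows that the type I error is at most $\alpha$ exactly when $h\le0$. So a valid procedure has $h(\hat\phi)\le0$ with probability at least $1-\delta$.

In the original model, $h=(\kappa+d)e_0+de_1$ and $e_0\ge-p_1R_1$. Thus $h(\hat\phi)\le0$ implies
$$R_1(\hat\phi)\ge\frac{(1-\alpha)d}{\kappa+2d}\ge0.3\min\{1,d/\kappa\}.\qquad∎$$

### Proof of Corollary 1

For the upper bound, give an optimal clean learner $n=n_{\mathcal P}(\epsilon)+\lceil C_1\log(1/(\kappa\epsilon))\rceil$ observations, of which it ignores the surplus. Let $N$ be the least multiple of 32 above $C_2n\log(1/\epsilon)/(\kappa^2\epsilon)$. For a large absolute constant $C_2$, we have $\rho\le1/4000$ and $8000\rho\log(1/\rho)\le\epsilon$. Taking $C_1$ large then ensures $n\ge\log N$. Apply Theorem 1(a) with $\lambda=1/2$.

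For the lower bound, let $\mathcal P$ be the family of Example 1, indexed by $b$, with $\omega=1/2$, $\gamma=16\epsilon$ and $M=\lfloor n\gamma/30\rfloor\ge1$. By (16), the excess misclassification probability of $\phi$ is at least $8\epsilon\{1-\Lambda_b(\phi)\}$. Equality holds if $\phi$ vanishes on the side points.

The learner $\mathcal A$ used for the first term above misses each bit with probability at most $1/8$. Its expected excess is therefore at most $\epsilon$. If (15) holds, every procedure based on corrupted data has $\mathbb E_b\Lambda_b(\hat\phi)\le1/8$ for some $b$, and hence expected excess at least $7\epsilon$. Therefore
$$N_{\mathcal P}(2\epsilon)>\frac{rM}{256\kappa^2\gamma^2}\ge\frac{rn}{C\kappa^2\epsilon}.\qquad∎$$
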